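\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xc}{x^{\rm c}}
\newcommand{\xs}{x^{\rm s}}
\newcommand{\xa}{x^{\rm a}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Critical Interception Rate for Model Protection in Federated Learning with Server Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a federated client uploads model increments, an eavesdropper who misses some of them appears to lose the model for good. We ask when the missed increments can be computed from the intercepted ones. For high-dimensional quadratic objectives and arbitrary estimators, we prove that there is a sharp threshold on the interception rate, and we compute it in closed form from the root locus of the server's optimizer. Above the threshold, the protection vanishes exponentially fast in the number of rounds. Below it, the protection stays bounded away from zero. The threshold is $0$ for plain averaging, tends to $1/2$ for Nesterov momentum as the step size approaches its textbook value, and equals $1$ for optimally tuned Polyak momentum. For Nesterov's method it drops to $0$ as soon as the momentum exceeds the critically damped value. The proofs rest on a construction of Laurent polynomials with random support that are exponentially small on a prescribed subset of the circle.
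\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients train a common model on their own data and a server combines the results \cite{mcmahan}. In many implementations a client uploads only the difference between its new local model and the model it received. The server feeds the average of these increments to an optimizer of its own \cite{reddi}. Common choices are plain averaging, Polyak momentum \cite{polyak,hsu}, and Nesterov momentum \cite{nesterov,diloco}.

Maity and Chakrabarti \cite{mc} observed that uploading increments, which they call FLIP, can hide the model from an eavesdropper. In their setting a client is sampled with probability $p$, and each of its uploads is intercepted with probability $\gamma$. The adversary replaces a missed increment by a fixed matrix times its estimate of the previous one. They bound the mean squared error of this estimator from below and call that error the \emph{protection}. A related mechanism underlies state-secrecy codes in remote estimation \cite{tsiamis}. Other works hide the model by adding designed shifts to the uploads \cite{kherani} or by obfuscating the learner's queries \cite{jain}. These works do not determine how many increments an unrestricted adversary can afford to miss.

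This paper answers that question. Successive increments come from one dynamical system, so they are redundant, and the training run acts as an erasure code whose strength depends on the server's optimizer. We compute the critical value $q^\star$ of the interception rate $q=p\gamma$ for a three-parameter family of servers that contains the three choices above. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item For clients with a common quadratic objective and $q>q^\star$, a linear estimator recovers every missed increment, and the model, with exponentially small error. It needs no knowledge of the objective, and its error bound does not depend on the dimension. Under full participation, the recovery of increments extends to heterogeneous clients.
\item For $q<q^\star$, no estimator recovers the model, provided that there are more parameters than rounds. For optimally tuned Polyak momentum, the protection is at least a fraction $1-p\gamma$ of what it would be with no eavesdropping.
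\item The threshold is the fraction of directions, seen from the origin, that meet the root locus of the closed loop. The exception is a server with a look-ahead term whose slowest mode is past critical damping, for which the threshold is zero. Thus optimizers with nearly equal convergence rates can protect the model very differently.
\end{itemize}

The underlying problem is whether a random subsequence of the optimizer's residual polynomials is complete. For plain averaging these are monomials, and completeness follows from M\"untz's theorem \cite{borwein}, which is used in a similar way in dynamical sampling \cite{aldroubi}. With momentum, the poles lie on curves in the plane. The closest results we know are the Fabry--P\'olya gap theorem and its refinements \cite{eremenko}, the completeness radius of random exponentials on an interval \cite{seip}, and the recent construction of sets of integers whose exponentials are complete on every set of measure below their density \cite{bertolini}. Here the set of rounds is Bernoulli, and the pole set may be disconnected and need not lie on a circle about the origin. Density alone cannot suffice: the sequence $1-(-1)^t$ has only two poles and vanishes on half of the integers. Our main tool, Proposition~\ref{prop:window}, uses independence. It combines a symmetry argument in the spirit of \cite{kudekar} with the blowing-up method of information theory \cite{agk}.

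{\bf Notation}: The superscripts ${\rm a}$, ${\rm c}$, ${\rm s}$ refer to the adversary, the tapped client, and the server. We write $\T$ for the unit circle, $|S|$ for the Lebesgue measure of $S\subset\T$ normalized by $|\T|=1$, and $\hat\C$ for the Riemann sphere. Arguments lie in $(-\pi,\pi]$. A Bernoulli($q$) set contains each index independently with probability $q$. The letters $C,c$ denote positive deterministic constants that may change from line to line. They never depend on the round, the horizon, the dimension, or the objectives. A random variable $\tau\ge0$ is \emph{light-tailed} if $\bbP(\tau>t)\le Ce^{-ct}$ for all $t\geq 0$.

\section{Problem Formulation}

\subsection{Federated Learning Architecture}

Each of $N$ clients has an objective $f^i(x)=\frac12(x-x^i_*)^\intercal H^i(x-x^i_*)$ on $\R^d$. The spectrum of $H^i$ lies in $[L_0,L_1]$, where $0<L_0<L_1$. All models start at $x_0$, and $\|x^i_*-x_0\|\le R$. At round $t\geq0$, a sampled client runs $K$ gradient steps of size $\eta<1/L_1$ from $\xs_t$ and uploads the increment
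\[
\xi^i_t=G^i(x^i_*-\xs_t),\qquad G^i=I-(I-\eta H^i)^K .
\]
We use this formula to define $\xi^i_t$ at every round. The matrix $G^i$ can be any symmetric matrix with spectrum in
\[
J=[a,b],\qquad a=1-(1-\eta L_0)^K,\quad b=1-(1-\eta L_1)^K .
\]
The server samples $pN$ clients uniformly, independently across rounds, and $\delta_t=1$ means that the tapped client is sampled. In that case $\xc_{t+1}=\xs_t+\xi^{\rm c}_t$, and otherwise $\xc_{t+1}=\xc_t$. With $\bar\xi_t$ the average upload, the server sets
\begin{equation}\label{eq:server}
\xs_{t+1}=\xs_t+\beta(\xs_t-\xs_{t-1})+\alpha\bar\xi_t+\alpha\nu(\bar\xi_t-\bar\xi_{t-1}),\qquad \xs_{-1}=x_0,\quad \bar\xi_{-1}=0,
\end{equation}
where $\alpha>0$ and $0\le\nu\le\beta<1$. Plain averaging is $\beta=0$, Polyak momentum is $\nu=0$, and Nesterov momentum is $\nu=\beta$.

We consider two regimes:
\begin{itemize}
\item[(S)] the clients share one objective, and $p$ is arbitrary;
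\item[(F)] the objectives are arbitrary, and participation is full ($p=1$).
\end{itemize}
In both, $\bar\xi_t=G(x_*-\xs_t)$, where $G=\frac1N\sum_iG^i$ and $x_*=G^{-1}\frac1N\sum_iG^ix^i_*$. The spectrum of $G$ lies in $J$, and $\|x_*-x_0\|\le bR/a$. Taking the $z$-transform of \eqref{eq:server} gives $x_*-\xs_t=P_t(G)(x_*-x_0)$, where $P_t$ is the polynomial of degree $t$ defined by
\begin{equation}\label{eq:gen}
\sum_{t\ge0}P_t(\lambda)z^{-t-1}=\frac{z-\beta}{D_\lambda(z)},\qquad D_\lambda(z)=(z-1)(z-\beta)+\alpha\lambda\big((1+\nu)z-\nu\big).
\end{equation}
In particular,
\begin{equation}\label{eq:xi}
\xi^i_t=G^i(x^i_*-x_*)+G^iP_t(G)(x_*-x_0),\qquad P_t(0)=1 .
\end{equation}

Throughout, we assume that \emph{for every $\lambda\in J$, the poles of \eqref{eq:gen} satisfy $0<|z|<1$}. The upper bound says that training converges, and it gives $|P_t|\le Ce^{-ct}$ on $J$. The lower bound says that the closed loop is invertible. It holds if $\nu=0<\beta$, and also whenever $\alpha b<1$.

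\subsection{Adversary Model \& Minimax Protection}

As in \cite{mc}, the upload at round $t$ is intercepted when $\mu_t=1$, where the $\mu_t$ are i.i.d.\ Bernoulli($\gamma$) and independent of the sampling. The intercepted rounds
\[
\Lambda=\{t\ge0:\delta_t\mu_t=1\},\qquad \Lambda_T=\Lambda\cap[0,T),
\]
form a Bernoulli($q$) set with $q=p\gamma$. The adversary knows $x_0$, $R$, $J$, $\alpha,\beta,\nu$, and the variables $\delta_t,\mu_t$. It sees neither the objectives nor the downlink. Its estimate $\xa_T$ is any measurable function of this knowledge and of $(\xi^{\rm c}_t)_{t\in\Lambda_T}$. In regime (S), we define the protection after $T$ rounds in dimension $d$ as
\[
\Pi_{T,d}=\inf_{\xa_T}\ \sup_{f}\ \E\|\xc_T-\xa_T\|^2 .
\]

\begin{remark}
A public $x_0$ models a zero or pretrained initialization. If $x_0$ is secret, the estimator constructed below still recovers $\xc_T-x_0$. Above the threshold, training then adds nothing to the secrecy of the initialization. \hfill$\blacksquare$
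\end{remark}

\section{Protection Analysis}

We first reduce protection to polynomial approximation. Define
\[
\varepsilon_T=\sup_{s\ge0}\ \min_{w}\ \max_{\lambda\in J\cup\{0\}}\Big|P_s(\lambda)-\sum_{t\in\Lambda_T}w_tP_t(\lambda)\Big| .
\]
Part (b) of the next lemma adapts the rotation argument used in lower bounds for Krylov methods \cite{nemirovsky}.

\begin{lemma}\label{lem:reduce}
(a) In both regimes, every $\xi^{\rm c}_s$ is within $CR\varepsilon_T$ of a linear combination of $(\xi^{\rm c}_t)_{t\in\Lambda_T}$ whose weights the adversary can compute.

(b) For every probability measure $\sigma$ on $J$ with infinite support,
\[
\liminf_{T\to\infty}\ \inf_{d>T}\Pi_{T,d}\ \ge\ R^2\,\E\dist^2_{L^2(\sigma)}\big(1,\ \spn\{\lambda P_t:t\in\Lambda\}\big).
\]
\end{lemma}

\begin{proof}
For (a), insert the minimizing weights in \eqref{eq:xi}. The point $\lambda=0$ controls the first term, and the spectral theorem controls the second.

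For (b), let $\lambda_j\in J$ and $\pi_j>0$ be the nodes and weights of the $d$-point Gaussian quadrature of $\sigma$. It is exact up to degree $2d-1\ge2T$. Put $G_0=\operatorname{diag}(\lambda_j)$, $v=R(\sqrt{\pi_j})_j$, and $V=\spn\{G_0P_t(G_0)v:t\in\Lambda_T\}$. Then
\[
\dist(v,V)=R\dist_{L^2(\sigma)}\big(1,\spn\{\lambda P_t:t\in\Lambda_T\}\big).
\]
Draw an independent Haar orthogonal matrix $W$, and take the objective with $G=WG_0W^\intercal$ and $x_*=x_0+Wv$. Its increments are $WG_0P_t(G_0)v$. Condition on all $\delta_t,\mu_t$, and let $\Sigma$ act as $I$ on $V$ and as $-I$ on $V^\perp$. The matrices $W$ and $W\Sigma$ have the same law and produce the same observations. Their minimizers are at distance $2\dist(v,V)$ from each other. Hence every estimator has $\E\|x_*-\xa_T\|^2\ge\E\dist^2(v,V)$.

Finally, $\|\xc_T-x_*\|\le CRe^{-ct'}$, where $t'$ is the last round before $T$ at which the client was sampled ($t'=0$ if there is none). So $\E\|\xc_T-x_*\|^2\to0$ uniformly in $d$, and the triangle inequality completes the proof.
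\end{proof}

Next we describe the poles of \eqref{eq:gen}. If $\beta=0$, the only pole is $1-\alpha\lambda$. If $\beta>0$, put
\[
z_0=\frac{\nu}{1+\nu},\qquad \varrho=\sqrt{(1-z_0)(\beta-z_0)},\qquad \iota z=z_0+\frac{\varrho^2}{z-z_0},\qquad \phi(z)=\frac{1+\beta-z-\iota z}{\alpha(1+\nu)} .
\]
Since $D_\lambda(z_0)=\varrho^2$, the two roots of $D_\lambda$ have the form $z,\iota z$, and their sum gives $\lambda=\phi(z)$. Partial fractions yield
\begin{equation}\label{eq:roots}
(z-\iota z)\,P_t(\phi(z))=(z-\beta)z^t-(\iota z-\beta)(\iota z)^t .
\end{equation}
Let $\mathcal D$ be the open disc $|z-z_0|<\varrho$, and let $\mathcal C$ be its boundary, on which $\iota$ is complex conjugation. We have $\beta\in\mathcal D$. The condition $\nu\le\beta$ is equivalent to $z_0\le\varrho$, so $0\in\overline{\mathcal D}$. For real $\lambda$, the roots are non-real exactly when
\[
\lambda_-<\lambda<\lambda_+,\qquad \lambda_\pm=\frac{1+\beta-2z_0\pm2\varrho}{\alpha(1+\nu)} .
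\]
As $\lambda$ increases through this interval, they move along $\mathcal C$ from $z_0+\varrho$ to $z_0-\varrho$. Their arguments are $\pm\vartheta(\lambda)$, where
\[
\vartheta(\lambda)=\arccos\frac{1+\beta-\alpha(1+\nu)\lambda}{2\sqrt{\beta-\alpha\nu\lambda}} .
\]
This function is increasing because $0\in\overline{\mathcal D}$. Extend it continuously to $\R$, constant on each side of $(\lambda_-,\lambda_+)$. In particular, $\vartheta=0$ up to the point $\lambda_-$ of critical damping. We can now state the main result.

\begin{theorem}\label{thm:main}
Let
\begin{equation}\label{eq:qstar}
q^\star=\begin{cases}0,&\text{if $\beta=0$, or if $\nu>0$ and $a>\lambda_-$},\\[2pt]
\big(\vartheta(b)-\vartheta(a)\big)/\pi,&\text{otherwise.}\end{cases}
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $p\gamma>q^\star$, then $\Pi_{T,d}\le CR^2e^{-cT}$ for all $T$ and $d$.
\item If $p\gamma<q^\star$, then $\liminf_{T\to\infty}\inf_{d>T}\Pi_{T,d}\ge cR^2$.
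\item In regime (F) with $\gamma>q^\star$, the adversary recovers every increment of the tapped client with mean squared error at most $CR^2e^{-cT}$. If every uplink is tapped at rate $\gamma$, with any dependence between links, the same bound holds for the server model and all client models at time $T$.
\end{enumerate}
\end{theorem}

The threshold in (iii) cannot be lowered, since (ii) applies when the objectives coincide and all links are intercepted in the same rounds. The proof uses three propositions from the Appendix that do not refer to FL.

\subsection{Above the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
For a real measure $m$ on $J\cup\{0\}$ of total variation at most one, put
\[
y_t=\int P_t\,dm,\qquad F(z)=\sum_{t\ge0}y_tz^{-t-1}=\int\frac{z-\beta}{D_\lambda(z)}\,dm(\lambda).
\]
By the Hahn--Banach theorem, $\varepsilon_T$ is the supremum of $|y_s|$ over all $s$ and all such $m$ with $y_t=0$ on $\Lambda_T$. Let $Z$ be the set of poles of \eqref{eq:gen} for $\lambda\in J\cup\{0\}$. It is compact and avoids $0$. The functions $F$ are holomorphic on $\hat\C\setminus Z$ and uniformly bounded on its compact subsets.

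Call $z\neq0$ \emph{free} if some path joins it to $\infty$ within $\{w:|w|\ge|z|\}\setminus Z$. To apply Proposition~\ref{prop:unique}, we need an open set $O$ of free points that omits a fraction less than $q$ of each circle centered at $0$.
\begin{itemize}[leftmargin=*]
\item If $\beta=0$, then $Z\subset\R$. Take $O=\C\setminus\R$.
\item In the second case of \eqref{eq:qstar}, let $O$ consist of the non-real $z$ with $|\arg z|\notin[\vartheta(a),\vartheta(b)]$. The outward ray from such a point avoids $Z$, and the omitted fraction is $q^\star$.
\item If $\nu>0$ and $a>\lambda_-$, take $O=\C\setminus(\R\cup\mathcal C)$. As $z_0>0$, it omits at most four points of each circle. If $z\in O\setminus\overline{\mathcal D}$, the outward ray avoids $\overline{\mathcal D}$, which is convex and contains $0$. If $z\in O\cap\mathcal D$, rotate $z$ about the origin toward the positive axis until $0<|\arg z|<\vartheta(a)$. This decreases the distance to $z_0$, so the path stays in $\mathcal D\setminus\R$. Then follow the outward ray.
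\end{itemize}

Proposition~\ref{prop:unique} gives a light-tailed $\tau$ such that $|y_t|\le e^{\tau-cT}$ for $t<cT$, whenever $y$ vanishes on $\Lambda_T$. Also, $|y_t-m(\{0\})|\le Ce^{-ct}$ for all $t$. Using this at the largest $t<cT$ shows that $m(\{0\})$ is exponentially small, and hence so are all later $y_t$. After changing $\tau$ and $c$, we get $\varepsilon_T\le\min\{C,e^{\tau-cT}\}$. Splitting on the event $\tau>cT/2$ shows that $\E\varepsilon_T^2$ decays exponentially.

By Lemma~\ref{lem:reduce}(a), the adversary knows each $\xi^{\rm c}_s$ within $CR\varepsilon_T$. This gives $\bar\xi_s$ in regime (S). In regime (F) it gives $\bar\xi_s$ after averaging over the tapped links. The adversary then runs \eqref{eq:server} and the client recursion on these estimates. Since $\beta<1$, this multiplies the error by at most $CT$.
\end{proof}

\subsection{Below the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
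Let $V_k=\spn\{P_t:t\in\Lambda,\ t\ge k\}$. We will construct a deterministic measure $\sigma$ as in Lemma~\ref{lem:reduce}(b) and a deterministic bounded functional $\ell$ on $L^2(\sigma)$ with $\ell(1/\lambda)>0$. They will satisfy, almost surely for all large $k$,
\begin{equation}\label{eq:goal}
|\ell(u)|\le\frac Ck\,\|u\|_{L^2(\sigma)}\qquad\text{for all }u\in V_k .
\end{equation}
This suffices. Indeed, for some fixed $k$, the event $1/\lambda\notin\overline{V_k}$ then has positive probability. It is independent of the event $\Lambda_k=\emptyset$, which has probability $(1-q)^k>0$. So $1/\lambda\notin\overline{V_0}$ with positive probability. Multiplication by $\lambda$ is an isomorphism of $L^2(\sigma)$, and Lemma~\ref{lem:reduce}(b) gives (ii).

In both cases below, we apply Proposition~\ref{prop:window} to the \emph{missed} rounds near $t$. That is, we use the Bernoulli($1-q$) set $\{s:|s|\le n,\ t-s\notin\Lambda\}$ with $n\le t$, and a compact $S\subset\T$ with $|S|<1-q$. The resulting $g$ has $g_0=1$, and $g_s=0$ whenever $s\neq0$ and $t-s\in\Lambda$. We use it to extract the coefficient of $P_t$ from $u$. We write $\|u\|$ for the $L^2(\sigma)$ norm.

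\smallskip
\emph{Case 1: $\nu>0$.} Here $a\le\lambda_-$ and $\pi q<\vartheta(b)$. Choose $\lambda_1\in(\lambda_-,\min\{b,\lambda_+\})$ with $\vartheta_1:=\vartheta(\lambda_1)>\pi q$. Let $re^{\pm\ii\vartheta_1}$ be the roots of $D_{\lambda_1}$. They are the endpoints of the two arcs
\[
\mathcal A=\{z\in\mathcal C:|z|\ge r\},\qquad \Gamma=\{re^{\ii\theta}:|\theta|\le\vartheta_1\},
\]
which we orient from the lower endpoint to the upper one. These arcs bound the crescent $\mathcal L=\overline{\mathcal D}\cap\{|z|\ge r\}$, and $\phi(\mathcal A)=[\lambda_-,\lambda_1]\subset J$. Let $\sigma$ be the average of the unit mass at $\lambda_1$ and the image under $\phi$ of normalized arc length on $\mathcal A$. Let $\ell(u)=u(\lambda_1)$ and $S=\{e^{\ii\theta}:\vartheta_1\le|\theta|\le\pi\}$.

For $z\in\mathcal D$ we have $|\iota z|>|z|$. Indeed, with $v=z-z_0$,
\[
|z_0v+\varrho^2|^2-\varrho^2|v+z_0|^2=(\varrho^2-z_0^2)(\varrho^2-|v|^2)\ge0,
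\]
so that $|z|/|\iota z|\le|v|/\varrho<1$. Hence $X=rS\cup\mathcal A\cup\iota\Gamma$ is a compact subset of $\{|z|\ge r\}\subset\hat\C$ that meets the circle $|z|=r$ only in $rS$. With $U$ from Proposition~\ref{prop:window}, there is therefore $\epsilon>0$ such that $|z|\ge re^\epsilon$ on $X\setminus rU$.

Take $n=\lfloor\epsilon t/(2+2\epsilon)\rfloor$. By the Borel--Cantelli lemma, almost surely $g$ exists for all large $t$. Put
\[
\psi(z)=(z/r)^{-t}g(z/r),\qquad \Psi(z)=\frac{z-z_0}{z(z-\beta)}\,\psi(z).
\]
On $X\cap rU$ we have $|\psi|\le Ce^{-c_1n}$. On $X\setminus rU$ we have $|\psi|\le Ce^{n-\epsilon(t-n)}\le Ce^{-\epsilon t/2}$. Since $0,\beta\notin X$, it follows that
\begin{equation}\label{eq:psi}
|\psi(z)|+|\Psi(z)|+|(z-z_0)\Psi(z)|\le Ce^{-ct}\qquad\text{on }X.
\end{equation}

Let $u=\sum_ju_jr^{-j}P_j\in V_k$. Put $M=\sum_j|u_j|$, $Q(z)=\sum_ju_j(z/r)^j$, and $\tilde Q(z)=(z-\beta)Q(z)$. By \eqref{eq:roots},
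\begin{equation}\label{eq:Q}
\tilde Q(z)=\tilde Q(\iota z)+(z-\iota z)\,u(\phi(z)).
\end{equation}
For $t\in\Lambda$, the support of $g$ gives $2\pi\ii\,u_t=\oint_{|z|=r}Q\psi\,dz/z$. The integrand is holomorphic off $0$, so we may replace the part $\Gamma$ of the contour by $\mathcal A$. Using \eqref{eq:Q} on $\mathcal A$,
\[
2\pi\ii\,u_t=\int_{rS}Q\psi\,\frac{dz}z+\int_{\mathcal A}(z-\iota z)\,u(\phi(z))\,\Psi(z)\frac{dz}{z-z_0}+\int_{\mathcal A}\tilde Q(\iota z)\Psi(z)\frac{dz}{z-z_0}.
\]
By \eqref{eq:psi}, the first two terms are at most $Ce^{-ct}M$ and $Ce^{-ct}\|u\|$ in modulus. The substitution $z\mapsto\iota z$ reverses $\mathcal A$ and changes the sign of $dz/(z-z_0)$. So the third term equals
\[
\varrho^{-2}\int_{\mathcal A}\tilde Q(z)\,(\iota z-z_0)\Psi(\iota z)\,dz .
\]
The function $(w-z_0)\Psi(w)$ is holomorphic on $\hat\C\setminus\{0,\beta\}$. This set contains $\iota\mathcal L$, because $\iota\mathcal L\subset\{|w|\ge r\}\setminus\mathcal D$. We may thus move the contour back to $\Gamma$, where $|\tilde Q|\le CM$ and \eqref{eq:psi} applies to $\iota z$. Altogether,
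\[
|u_t|\le Ce^{-ct}(M+\|u\|).
\]
Summing over $t\ge k$ gives $M\le Ce^{-ck}\|u\|$ for large $k$. Finally, \eqref{eq:Q} at $z=re^{\ii\vartheta_1}$ gives $|u(\lambda_1)|\le CM$, which proves \eqref{eq:goal}.

\smallskip
\emph{Case 2: $\nu=0<\beta$.} Now $\mathcal C$ is the circle $|z|=r$ with $r=\sqrt\beta$. Put $\lambda(\theta)=\phi(re^{\ii\theta})=|1-re^{\ii\theta}|^2/\alpha$ and $\omega(\theta)=(1-re^{-\ii\theta})/|1-re^{\ii\theta}|$. By \eqref{eq:roots},
\[
\Phi_j(\theta):=\frac{r^{-j}P_j(\lambda(\theta))\sin\theta}{|1-re^{\ii\theta}|}=\operatorname{Im}\big(\omega e^{\ii(j+1)\theta}\big).
\]
The function $\bar\omega^2=(1-re^{\ii\theta})/(1-re^{-\ii\theta})$ has no Fourier modes above $1$. Therefore
\begin{equation}\label{eq:biorth}
\frac{\ii}{\pi}\int_{-\pi}^{\pi}\Phi_j\,\bar\omega\, e^{-\ii(l+1)\theta}\,d\theta=\mathbf 1_{\{j=l\}},\qquad j,l\ge0 .
\end{equation}
Let $\Theta=\{\theta:\vartheta(a)<|\theta|<\vartheta(b)\}$, and let $\sigma$ be the image under $\lambda(\cdot)$ of the uniform law on $\Theta$. Since $q<q^\star$, there is a smooth $\chi$ with values in $[0,1]$, supported in $\Theta$, such that $S=\operatorname{supp}(1-\chi)$, viewed in $\T$, has $|S|<1-q$. Define
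\[
\ell(u)=\int u(\lambda(\theta))\,\frac{\chi(\theta)\sin^2\theta}{|1-re^{\ii\theta}|}\,d\theta .
\]
Take $h=\lceil2/c_1\rceil$ and $n=\lceil h\log t\rceil$. The failure probability in Proposition~\ref{prop:window} is at most $Ct^{-2}$, so almost surely $g$ exists for all large $t$. It satisfies $|g|\le Ct^h$ on $\T$. By Cauchy's estimates on $U$, the derivatives of $(1-\chi(\theta))g(e^{\ii\theta})$ of order at most $h+2$ are bounded by $Ct^{-2}$.

Let $u=\sum_ju_jr^{-j}P_j\in V_k$, $M=\max_j|u_j|j^{-h}$, and $\psi=\bar\omega e^{-\ii(t+1)\theta}g(e^{\ii\theta})$. For $t\in\Lambda$, \eqref{eq:biorth} gives
\[
u_t=\frac{\ii}{\pi}\int\chi\psi\sum_ju_j\Phi_j\,d\theta+\frac{\ii}{\pi}\sum_ju_j\int(1-\chi)\psi\Phi_j\,d\theta .
\]
The first term is at most $Ct^h\|u\|$ in modulus. In the second, $2\ii\psi\Phi_j=g\cdot(e^{\ii(j-t)\theta}-\bar\omega^2e^{-\ii(j+t+2)\theta})$. Integration by parts bounds the $j$th integral by $Ct^{-2}(1+|j-t|)^{-h-2}$. Since $j\le t(1+|j-t|)$, we obtain
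\[
|u_t|\,t^{-h}\le C\|u\|+Ct^{-2}M .
\]
So $M\le C\|u\|$ for large $k$. Another integration by parts gives
\[
|\ell(u)|=\Big|\sum_ju_j\int\Phi_j\,\chi\sin\theta\,d\theta\Big|\le C\sum_{j\ge k}Mj^hj^{-h-2}\le \frac{CM}k,
\]
which proves \eqref{eq:goal}.
\end{proof}

\subsection{Three Special Cases}

\subsubsection{Plain Averaging}
Here $q^\star=0$. An adversary who intercepts any positive fraction of the increments recovers all of them. In regime (S), a positive asymptotic error of the recursive estimator in \cite{mc} therefore reflects the choice of that estimator.

\subsubsection{Nesterov Momentum}
Let $\alpha b<1$, and take the standard momentum $\nu=\beta=(1-\sqrt{\alpha a})/(1+\sqrt{\alpha a})$. Then $\lambda_-=a$, and
\[
q^\star=\frac1\pi\arccos\sqrt{\frac{1-\alpha b}{1-\alpha a}} .
\]
This tends to $1/2$ as $\alpha\uparrow1/b$. For $\alpha=1$, the square root equals $((1-\eta L_1)/(1-\eta L_0))^{K/2}$, so more local steps raise the threshold toward $1/2$. Any larger momentum gives $\lambda_-<a$ and hence $q^\star=0$. The two conjugate branches of the root locus then no longer meet, and the crescent used in Case 1 opens up. The jump concerns the limit $T\to\infty$, and the constants in Theorem~\ref{thm:main} are not uniform in $\beta$.

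\subsubsection{Polyak Momentum}
The classical tuning $\alpha=4/(\sqrt a+\sqrt b)^2$, $\sqrt\beta=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$ gives $J=[\lambda_-,\lambda_+]$ and $q^\star=1$. The constant in Theorem~\ref{thm:main}(ii) is then explicit, because the $P_t$ are orthogonal for a Marchenko--Pastur weight (see \cite{pedregosa} for this connection).

\begin{corollary}
For optimally tuned Polyak momentum, $\liminf_{T\to\infty}\inf_{d>T}\Pi_{T,d}\ge(1-p\gamma)R^2$.
\end{corollary}

\begin{proof}
The real part of \eqref{eq:biorth} shows that the $\Phi_t$ are orthogonal with equal norms. Let $\sigma$ be the image under $\lambda(\cdot)$ of the probability measure proportional to $\lambda(\theta)^{-3}\sin^2\theta\,d\theta$. Then the $\lambda P_t$ are orthogonal in $L^2(\sigma)$, with squared norms proportional to $\beta^t$. Setting $z=1$ in \eqref{eq:gen} gives $1=\frac{\alpha}{1-\beta}\sum_t\lambda P_t$. The squared distance in Lemma~\ref{lem:reduce}(b) is thus $(1-\beta)\sum_{t\notin\Lambda}\beta^t$, and its mean is $1-q$.
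\end{proof}

For comparison, the estimate $\xa_T=x_0$ uses no messages and has asymptotic worst-case error $R^2$.

\section{Numerical Examples}

Table~\ref{tab} evaluates \eqref{eq:qstar} for $J=[0.001,0.99]$. The entries are values of the formula, and no simulation is involved. The third row uses the server parameters of \cite{diloco}. The fourth and fifth rows lie on opposite sides of critical damping.

\begin{table}[h]
\centering
\caption{Critical interception rate for $J=[0.001,0.99]$.}\label{tab}
\begin{tabular}{lccc}
\hline
Server & $\alpha$ & $\beta$ & $q^\star$\\ \hline
Averaging & $1$ & $0$ & $0$\\
Polyak & $1$ & $0.9$ & $0.34$\\
Nesterov & $0.7$ & $0.9$ & $0.31$\\
Nesterov & $1$ & $0.9$ & $0.47$\\
Nesterov & $1$ & $0.95$ & $0$\\
Polyak & optimal & optimal & $1$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

Missed increments protect a quadratic model when the interception rate is below $q^\star$ and fail to protect it when the rate is above $q^\star$. The server sets this threshold, anywhere from $0$ to $1$, through its choice of momentum and without adding noise. The lower bound extends to any class of objectives that contains the quadratics used here, and to noisy interception. The recovery result assumes quadratic objectives, exact gradients, and exactly received messages. We have not treated the boundary case $p\gamma=q^\star$, or heterogeneous clients under partial participation, where the sampling itself perturbs the server trajectory.

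\appendix

\subsection{Auxiliary Results on Random Gaps}

We use two standard facts.
\begin{itemize}[leftmargin=*]
\item \emph{Bounded differences} \cite{mcdiarmid}. If a function $\Delta$ of $k$ independent variables changes by at most $1$ when one variable changes, then $\bbP(\pm(\Delta-\E\Delta)\ge x)\le e^{-2x^2/k}$ for $x\ge0$.
\item \emph{Two-constants theorem} \cite{ransford}. Let a domain $\Omega\subset\C$ contain a closed disc $Y_0$ and a compact set $Y_1$. There are a compact $Y_2\subset\Omega$ and $\theta\in(0,1)$ such that $\max_{Y_1}|f|\le(\max_{Y_0}|f|)^\theta(\max_{Y_2}|f|)^{1-\theta}$ for all $f$ holomorphic on $\Omega$.
\end{itemize}

\begin{proposition}\label{prop:window}
Let $0<q\le1$, and let $S\subset\T$ be nonempty and compact with $|S|<q$. There are an open set $U$ with $S\subset U\subset\C\setminus\{0\}$ and constants $c_1,C>0$ with the following property. For every $n$, if $B$ is a Bernoulli($q$) subset of $\{-n,\dots,n\}$, then with probability at least $1-Ce^{-c_1n}$ there is $g(z)=\sum_{s\in B\cup\{0\}}g_sz^s$ such that
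\[
g_0=1,\qquad \sum_s|g_s|\le Ce^n,\qquad \sup_U|g|\le Ce^{-c_1n}.
\]
\end{proposition}

\begin{proof}
By enlarging $C$, we may assume that $n$ is large. Choose $\epsilon_0\in(0,1)$ so that the set $S'$ of points within angular distance $3\epsilon_0$ of $S$ has $|S'|<q$. It is a finite union of arcs. Put $\kappa=(q-|S'|)/3$.

\emph{Step 1: positive probability.} Identify $\{-n,\dots,n\}$ with the cyclic group of order $2n+1$, and let $\zeta$ range over the $(2n+1)$th roots of unity. Let $\mathsf P$ be the orthogonal projection onto the space of complex vectors $y$ that are supported on $B$ and satisfy $\sum_sy_s\zeta^s=0$ for all $\zeta\in S'$. Its rank is at least $\#B-(2n+1)|S'|-C$. The constraints and the law of $B$ are invariant under cyclic shifts, so
\[
\E\,\mathsf P_{00}=\frac{\E\operatorname{tr}\mathsf P}{2n+1}\ge2\kappa .
\]
Since $\mathsf P_{00}\le1$, the event $\mathcal E=\{\mathsf P_{00}\ge\kappa\}$ has probability at least $\kappa$. On $\mathcal E$, the vector $y_s=\mathsf P_{s0}/\mathsf P_{00}$ is supported on $B$, with $y_0=1$ and $\|y\|_2\le\kappa^{-1/2}$. Fourier inversion, Cauchy--Schwarz, and Parseval's identity give
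\begin{equation}\label{eq:y}
y_s=\sum_{\zeta\notin S'}\hat y_\zeta\,\zeta^{-s},\qquad \sum_\zeta|\hat y_\zeta|\le\kappa^{-1/2}.
\end{equation}

\emph{Step 2: high probability.} Fix $\epsilon\in(0,\epsilon_0]$, to be chosen below. Let $\Delta$ be the Hamming distance from $B$ to $\mathcal E$. Since $\bbP(\Delta=0)\ge\kappa$, the bounded differences inequality gives first $\E\Delta\le C\sqrt n$, and then $\bbP(\Delta>\epsilon n)\le Ce^{-cn}$. When $\Delta\le\epsilon n$, there is a vector $y$ with $y_0=1$ that satisfies \eqref{eq:y} and is supported on $B\cup\{0\}\cup B'$, where $0\notin B'$ and $k=\#B'\le\epsilon n$. To remove $B'$, we use the multiplier
\[
w(s)=\prod_{j\in B'}\frac{e^{\ii s/n}-e^{\ii j/n}}{1-e^{\ii j/n}}=\sum_{l=0}^kw_l\,e^{\ii ls/n}.
\]
It equals $1$ at $0$ and vanishes on $B'$. We have $|1-e^{\ii j/n}|\ge|j|/(2n)$, and the $l$th smallest of the numbers $|j|$, $j\in B'$, is at least $l/2$. Hence
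\[
\sum_l|w_l|\le\frac{(8n)^k}{k!}\le(8e/\epsilon)^{\epsilon n}.
\]

\emph{Step 3: windowing.} Let $h_s=\binom{2n}{n+s}/\binom{2n}n\le1$ and $h(z)=\sum_sh_sz^s$. Then $|h(z)|\le(2n+1)|(2+z+z^{-1})/4|^n$. At $z=e^{\ii\theta}$, the base of this power is $\cos^2(\theta/2)$. So there are $c_0,\epsilon_1>0$, depending only on $\epsilon_0$, such that
\[
|h(z)|\le(2n+1)e^{-3c_0n}\qquad\text{when }|\arg z|\ge\epsilon_0\text{ and }\big|\log|z|\big|<\epsilon_1 .
\]
Let $U$ consist of the $z$ with $|\log|z||<\epsilon_1$ and with $z/|z|$ at angular distance less than $\epsilon_0$ from $S$. Put $g_s=y_sw(s)h_s$. This sequence has the required support, $g_0=1$, and
\[
g(z)=\sum_{\zeta\notin S'}\sum_{l=0}^k\hat y_\zeta\,w_l\,h\big(z\zeta^{-1}e^{\ii l/n}\big).
\]
For $z\in U$, each point $z\zeta^{-1}e^{\ii l/n}$ has argument at least $\epsilon_0$ in absolute value. Choose $\epsilon$ so small that $(8e/\epsilon)^\epsilon\le e^{\min\{c_0,1/2\}}$. Then $\sup_U|g|\le Ce^{-c_0n}$ and $\sum_s|g_s|\le(2n+1)\kappa^{-1/2}e^{n/2}\le Ce^n$.
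\end{proof}

From now on, $\Lambda$ is a Bernoulli($q$) subset of $\{0,1,2,\dots\}$, and all random variables are functions of $\Lambda$.

\begin{proposition}\label{prop:contour}
Let $O\subset\C$ be open with $|\T\setminus O|<q$. There are $\epsilon,c_2,C>0$, a compact set $Y\subset O$, and a light-tailed $t_0$ with the following property. Suppose that $f(z)=\sum_{s\ge0}y_sz^{-s-1}$ converges for $|z|>1$, that $y_s=0$ on $\Lambda$, and that $F$ is holomorphic on $O$. Then, with $Y_1=Y\cap\{|z|=e^\epsilon\}$, for all $t\ge t_0$,
\[
|y_t|\le Ce^{-c_2t}\Big(\max_{|z|=e^\epsilon}|f|+\max_Y|F|\Big)+Ce^{2t}\max_{Y_1}|f-F| .
\]
\end{proposition}

\begin{proof}
Take $U$ and $c_1$ from Proposition~\ref{prop:window} for $S=(\T\setminus O)\cup\{1\}$. Choose a finite union of closed arcs $A\subset\T\setminus S$ whose interior contains $\T\setminus U$. Then $A'=\overline{\T\setminus A}$ lies in $U$. Choose $\epsilon_0\in(0,1)$ such that
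\[
Y:=\{e^x\zeta:|x|\le\epsilon_0,\ \zeta\in A\}\subset O,\qquad \{e^x\zeta:|x|\le\epsilon_0,\ \zeta\in A'\}\subset U .
\]
Put $c_2=c_1\epsilon_0/8$ and $\epsilon=\min\{c_2,\epsilon_0\}$. For each $t$, apply Proposition~\ref{prop:window} to $(\Lambda-t)\cap[-n,n]$ with $n=\lfloor\epsilon_0t/4\rfloor$. By a union bound, it succeeds for all $t\ge t_0$, where $t_0$ is light-tailed. Apart from $z^t$, the polynomial $z^tg(z)$ contains only powers with exponent in $\Lambda$. So
\[
y_t=\frac1{2\pi\ii}\oint_{|z|=e^\epsilon}z^tg(z)f(z)\,dz .
\]
On $Y_1=e^\epsilon A$, replace $f$ by $F$. Since $|g|\le Ce^{2n}$ on $Y$, the error is at most $Ce^{2t}\max_{Y_1}|f-F|$. Then move each of these arcs inward to radius $e^{-\epsilon_0}$, adding radial segments at its ends. On these segments and on $e^\epsilon A'$, we have $|z^tg|\le Ce^{\epsilon t-c_1n}\le Ce^{-c_2t}$. On the inner arcs, $|z^tg|\le Ce^{2n-\epsilon_0t}\le Ce^{-\epsilon_0t/2}$. Replacing $c_2$ by $\min\{c_2,\epsilon_0/2\}$ completes the proof.
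\end{proof}

\begin{proposition}\label{prop:unique}
Let $Z\subset\C\setminus\{0\}$ be compact. Let $O\subset\C\setminus Z$ be an open set such that
\begin{enumerate}[label=(\alph*)]
\item each $z\in O$ is joined to $\infty$ by a path in $\{w:|w|\ge|z|\}\setminus Z$;
\item $|\{\zeta\in\T:r\zeta\notin O\}|<q$ for every $r>0$.
\end{enumerate}
Let $\mathcal F$ be a family of functions holomorphic on $\hat\C\setminus Z$ and uniformly bounded on its compact subsets, each with an expansion $F(z)=\sum_{t\ge0}y_tz^{-t-1}$ near $\infty$. There are $c>0$ and a light-tailed $\tau$ such that, for all $T\ge1$ and all $F\in\mathcal F$ with $y_t=0$ on $\Lambda_T$,
\[
|y_t|\le e^{\tau-cT}\qquad\text{for }0\le t<cT .
\]
\end{proposition}

\begin{proof}
In this proof, $\tau$ denotes a light-tailed variable that may increase from line to line but does not depend on $T$ or $F$. Call $r>0$ \emph{admissible} if there are $\kappa\in(0,1]$ and $\tau$ such that $|y_t|\le e^\tau r^t$ for $t<\kappa T$, for all $T$ and $F$ as in the statement. Cauchy's estimates give $|y_t|\le C^{t+1}$, so large $r$ are admissible. Any number above an admissible one is admissible.

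\emph{Step 1: truncation.} Let $r$ be admissible and $r_1>r$. Put $f(z)=\sum_{t<\kappa T}y_tz^{-t-1}$. The coefficients of $f$ vanish on all of $\Lambda$, and $|f|\le e^\tau$ for $|z|\ge r_1$. Let $\Omega(r_1)$ be the unbounded component of $\{|z|>r_1\}\setminus Z$. On a fixed disc far from the origin, $|F-f|\le2^{-\kappa T}$. By the two-constants theorem, each fixed compact $Y_1\subset\Omega(r_1)$ satisfies
\begin{equation}\label{eq:trunc}
\max_{Y_1}|F-f|\le e^{\tau-cT}.
\end{equation}

\emph{Step 2: every $r>0$ is admissible.} Suppose that the infimum of the admissible numbers is positive. After rescaling $z$, we may assume that it equals $1$. Take $\epsilon,c_2,Y,Y_1,t_0$ from Proposition~\ref{prop:contour}, and use Step 1 with $r=e^{\epsilon/3}$ and $r_1=e^{\epsilon/2}$. By (a), $Y_1\subset\Omega(r_1)$. Proposition~\ref{prop:contour} and \eqref{eq:trunc} give
\[
|y_t|\le e^\tau\big(e^{-c_2t}+e^{2t-cT}\big),\qquad t_0\le t<\kappa T .
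\]
For $t<cT/(2+c_2)$, the second term is smaller than the first. For $t<t_0$, we have $|y_t|\le C^{t+1}\le e^{C(t_0+1)}e^{-c_2t}$. So $e^{-c_2}<1$ is admissible, which is a contradiction.

\emph{Step 3: conclusion.} Choose $r_2\in(0,1)$ such that the disc $|z|\le r_2$ avoids $Z$. By (b), its boundary circle meets $O$. By (a), this circle lies in $\Omega(r_2/2)$. Use Step 1 with $r=r_2/3$ and $r_1=r_2/2$. Since $F$ is holomorphic on the disc,
\[
y_t=\frac1{2\pi\ii}\oint_{|z|=r_2}z^t\big(f(z)-F(z)\big)\,dz,\qquad t<\kappa T,
\]
and \eqref{eq:trunc} completes the proof.
\end{proof}

\end{document}
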